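# Maximal order and optimal efficiency of multi-step methods under first-derivative conditions in infinite-dimensional Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the highest order of a deterministic method that uses $a$ values of an operator and $b$ values of its Hölder continuous Fréchet derivative, on any real infinite-dimensional Banach space. This order is given by a three-term recurrence, and an explicit method attains it on a computable ball. If $a\ge4b$, the maximal order for Lipschitz derivatives is also the maximal order for polynomial operators of degree three, so higher smoothness gains nothing. We also find the optimal efficiency of methods with memory when one derivative costs as much as $c$ values. For uncountably many $c$, no method with a periodic pattern of evaluations is optimal. The efficiency results hold for all $c>0$ under Hölder conditions, and for $c\ge5$ on cubic operators.

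**Mathematics Subject Classification (2020):** 65J15, 65H10, 65Y20, 47J25.

**Keywords:** Iterative method, local convergence, Banach space, maximal order, efficiency index.

## 1. Introduction

We are concerned with approximating a solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb D\subset\mathbb X\to\mathbb Y$ is a continuously Fréchet-differentiable operator between Banach spaces. The solution is assumed to be *simple*, that is, $F'(x^*)$ has a bounded inverse.

Argyros, Behl, González and Motsa [1] studied the combined method
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=\phi(x_n,F(x_n),F'(x_n),F'(y_n)),\\
x_{n+1}&=z_n-\beta\big((\beta-\alpha)F'(x_n)+\alpha F'(y_n)\big)^{-1}F(z_n).
\end{aligned}\tag{1.2}
$$
Its order had been derived for scalar equations from high derivatives of $F$. They obtained a convergence ball in Banach space from conditions on $F'$ alone. The last substep of (1.2) raises the order by combining a new value of $F$ with derivatives that are already known. This suggests two questions. How much order can be obtained by combining values and derivatives in the best possible way? And what is lost by assuming nothing beyond the first derivative?

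A *method* receives a starting point $x_0$, makes finitely many queries, and returns a point $\Phi_F(x_0)$. A query asks either for a value $F(x)$, which we call type $V$, or for the whole operator $F'(x)$, which we call type $J$. The query points, their types and the output are arbitrary functions of $x_0$ and the earlier answers. The *order* on a class of operators is the supremum of the numbers $q$ such that
$$\|\Phi_F(x_0)-x^*\|=O(\|x_0-x^*\|^q)\qquad(x_0\to x^*)$$
for every $F$ in the class and every simple zero $x^*$. The constant may depend on $F$ and $x^*$.

Our answer for Lipschitz derivatives on a real infinite-dimensional space is as follows. For $a\ge b\ge1$ put
$$
\begin{gathered}
m_i=\lceil ia/b\rceil-\lceil(i-1)a/b\rceil,\\
\rho_1=1,\qquad \rho_2=m_1+1,\qquad \rho_{i+1}=(m_i+2)\rho_i-2\rho_{i-1}\quad(i\ge2).
\end{gathered}\tag{1.3}
$$
*The maximal order with $a$ values and $b$ derivatives is exactly $\rho_{b+1}$. If $a\ge4b$, no method has a higher order even on polynomial operators of degree three.* We also treat every Hölder exponent and every prescribed sequence of query types, and we determine the optimal efficiency of methods with memory.

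As a motivating example, take two values per derivative. Newton's method with a frozen derivative, due to Traub [17] and Shamanskii [16], has order $3$ per cycle. Suppose instead that the derivative is evaluated at the newest approximation, and the previous step is then redone with the new derivative and the stored value. This needs no further evaluation and gives the R-order $2+\sqrt2$. Evaluating $F$ and $F'$ at different points goes back to Jarratt [8], King [9] and Werner [18], whose methods gain order through higher smoothness.

Kung and Traub [10] posed the problem of maximal order for scalar multipoint methods, and Woźniakowski [19] developed the order of information for operator equations. Brent [3] optimized the number of frozen steps within given families. For systems, the closest general result known to us is due to Castro Marín [4]. He proves the Cordero–Torregrosa bound $2^{a+b-1}$ by transferring the scalar barrier. For fixed $b$, the exact value (1.3) grows only like $a^b$.

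Our barriers combine perturbations that the data cannot detect, as in [19], with the resisting oracle of Nemirovsky and Yudin [14]. See [7] for a recent oracle lower bound for fixed points. The form of the optimal schedule was suggested by work on extremal continuants [5, 15]. Section 5 uses Hajek's convexity method [6], and its conclusions parallel results on matrix products in [2, 12].

Section 2 contains the methods and their local convergence. Section 3 optimizes the schedule, Section 4 proves the barriers, and Section 5 treats efficiency. Examples appear in Section 6.

## 2. Local convergence

We first introduce some scalar maps. Fix $p\in(0,1]$ and put $\kappa=1+p$. A *schedule* is a word $w$ in the letters $V,J$. Define
$$V(s,r,j)=(r,\ r+pj,\ j),\qquad J(s,r,j)=(s,\ \kappa s,\ r).\tag{2.1}$$
Apply the letters of $w$, from left to right, to $(1/\kappa,1,0)$, and let $r(w)$ be the middle entry of the result. By induction, all the triples obtained satisfy
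$$\max\{s,j\}\le r\le\kappa s.\tag{2.2}$$
Both maps are monotone, and by (2.2) neither decreases an entry. Hence inserting letters into $w$ cannot decrease $r(w)$.

The method $\mathcal M_w$ stores an approximation $x$, initially $x_0$, a point $z$ with its value $F(z)$, and an operator $B$. It reads $w$ and performs
$$
\begin{aligned}
V:&\quad z\leftarrow x,\quad\text{evaluate }F(z),\quad x\leftarrow z-B^{-1}F(z);\\
J:&\quad B\leftarrow F'(x),\quad x\leftarrow z-B^{-1}F(z).
\end{aligned}\tag{2.3}
$$
The update of $x$ is skipped while $z$ or $B$ is undefined. Let $U(x^*,R)$ denote the open ball with center $x^*$ and radius $R$.

**Theorem 2.1.** *Let $x^*$ be a simple zero of $F$, let $L>0$, and put $R=(3L)^{-1/p}$. Suppose that $U(x^*,R)\subset\mathbb D$ and that on this ball*
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L\|x-x^*\|^p.\tag{2.4}$$
*Then, for every schedule $w$ and every $x_0\in U(x^*,R)$, the method $\mathcal M_w$ is well defined and remains in $U(x^*,R)$. Its output satisfies*
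$$\|x-x^*\|\le R\,\big(\|x_0-x^*\|/R\big)^{r(w)}.\tag{2.5}$$

*Proof.* Write $e(x)=\|x-x^*\|/R$ and let $y,z\in U(x^*,R)$. The Banach lemma gives $\|F'(y)^{-1}F'(x^*)\|\le3/2$. From (2.4) and the identity
$$z-F'(y)^{-1}F(z)-x^*=F'(y)^{-1}\int_0^1\big[F'(y)-F'(x^*+\theta(z-x^*))\big](z-x^*)\,d\theta$$
we obtain
$$e\big(z-F'(y)^{-1}F(z)\big)\le e(z)\max\{e(y),e(z)\}^p.\tag{2.6}$$

Let $\varepsilon=e(x_0)$, and let $y$ be the point at which $B$ was evaluated. We claim that $e(z)\le\varepsilon^s$, $e(x)\le\varepsilon^r$ and $e(y)\le\varepsilon^j$ whenever these points are defined. By (2.2) and (2.6), a step $V$ gives the new $x$ the exponent $r+p\min\{r,j\}=r+pj$. A step $J$ gives it the exponent $s+p\min\{s,r\}=\kappa s$. When an update is skipped, $r$ remains $1$. The claim follows by induction. $\square$

## 3. The best schedule

Let $P_p(a,b)$ be the maximum of $r(w)$ over schedules with at most $a$ letters $V$ and at most $b$ letters $J$.

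For $d=(d_1,\dots,d_n)$, let $K(d)$ be the determinant of the symmetric tridiagonal matrix with diagonal entries $\kappa+pd_i$ and off-diagonal entries $-\sqrt{p\kappa}$. Put $K(\emptyset)=1$. Then $K(d)=K(\bar d)$, where $\bar d$ is the reversed word.

Suppose that all $d_i\ge1$, except that $d_n$ may be $0$. Define
$$\langle d\rangle=\frac{K(d_1,\dots,d_n)}{K(d_2,\dots,d_n)}=\kappa+pd_1-\frac{p\kappa}{\langle d_2,\dots,d_n\rangle},$$
where the last term is absent if $n=1$. Induction gives
$$\langle d\rangle\ge\kappa,\qquad \kappa+p(d_1-1)\le\langle d\rangle\le\kappa+pd_1.\tag{3.1}$$
Consequently $\langle d\rangle\ge\langle d'\rangle$ if $d$ is larger at the first place where two integer words differ, or if $d$ is a prefix of $d'$. Expanding the determinant of a concatenation gives
$$K(dd')=K(d)K(d')\Big(1-\frac{p\kappa}{\langle\bar d\rangle\langle d'\rangle}\Big).\tag{3.2}$$
The last factor lies in $[1/\kappa,1]$.

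**Theorem 3.1.** *If $a\le b$, then $P_p(a,b)=\kappa^a$. If $a\ge b\ge1$, the maximum is attained by*
$$w=JV^{m_1}JV^{m_2}\cdots JV^{m_b}\tag{3.3}$$
*with the $m_i$ of (1.3), and*
$$P_p(a,b)=K(m_1-1,m_2,\dots,m_b).\tag{3.4}$$

*Proof.* By (2.2), the letter $V$ multiplies $s$ by at most $\kappa$, and $J$ leaves $s$ unchanged. Thus $r(w)\le\kappa^a$, with equality for $(JV)^a$. Since $K(0,1,\dots,1)=\kappa^b$, the case $a\le b$ is settled. Let $a>b\ge1$. We may assume that the whole budget is used.

*Step 1: reduction to a determinant.* A prefix $V^kJ$ with $k\ge1$ produces the same triple as $JV$, so it may be replaced by $JV^k$. Next, $JJV$ and $JVJ$ send $(s,r,j)$ to $(\kappa s,\kappa^2s,\kappa s)$ and $(\kappa s,\kappa^2s,\kappa s+pr)$, respectively. So $JJV$ may be replaced by $JVJ$. Repeated letters $J$ then occur only at the end, where they do not affect $r$. Since $a>b$, the surplus ones can be moved between adjacent letters $V$.

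We may therefore assume that $w$ has the form (3.3), with arbitrary $m_i\ge1$ for $i<b$ and $m_b\ge0$. Let $\rho_i$ be the middle entry just before the $i$-th letter $J$, and let $\rho_{b+1}=r(w)$. Then $\rho_1=1$, $\rho_2=1+pm_1$, and
$$\rho_{i+1}=\kappa(\rho_i-p\rho_{i-1})+pm_i\rho_i\qquad(i\ge2).$$
Hence $r(w)=K(d)$ with $d=(m_1-1,m_2,\dots,m_b)$.

Write $d_i=S_i-S_{i-1}$, where $S_0=1$ and $S_b=a$. Put $e_i=S_i-ia/b$, so that $e_0=1$ and $e_b=0$. Reversing $d$ preserves $K$ and the constraints, and replaces $e_i$ by $1-e_{b-i}$.

*Step 2: a local move.* For $0<i<b$, let $\alpha=\langle d_i,\dots,d_1\rangle$ and $\beta=\langle d_{i+1},\dots,d_b\rangle$. By (3.2),
$$K(d)=K(d_1,\dots,d_{i-1})\,K(d_{i+2},\dots,d_b)\,(\alpha\beta-p\kappa).$$
Lowering $S_i$ by one replaces $(\alpha,\beta)$ by $(\alpha-p,\beta+p)$. It does not decrease $K$ if $\alpha-p\ge\beta$. The partial sums of $(d_i-1,d_{i-1},\dots,d_1)$ and $(d_{i+1},\dots,d_b)$ differ by the integers
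$$D_\ell=2e_i-e_{i-\ell}-e_{i+\ell}-1,\qquad1\le\ell\le\min\{i,b-i\}.$$
By the comparison after (3.1), a lowering that respects the constraints does not decrease $K$ if
$$\text{the first nonzero }D_\ell\text{ is positive, or all }D_\ell\text{ vanish and }i\le b-i.\tag{3.5}$$

*Step 3: reaching $0\le e_i\le1$.* If $\max e_i>1$, take the leftmost index $i$ of the maximum. Then $d_i>a/b$, so $S_i$ may be lowered. Every $D_\ell$ exceeds $-1$ and is therefore nonnegative. If $i>b-i$, then $D_{b-i}=2e_i-e_{2i-b}-1>0$. Thus (3.5) holds. Symmetrically, if $\min e_i<0$, we can raise some $S_i$ with $e_i<0$. After finitely many moves, all $e_i$ lie in $[0,1]$. Since $a>b$, every such sequence has all $d_i\ge1$.

*Step 4: ties.* Now $e_i$ is determined unless $i$ is a multiple of $v=b/\gcd(a,b)$. The numbers $e_0,e_v,\dots,e_b$ form a binary word that starts with $1$ and ends with $0$. If $e_i=1$ and $v\nmid\ell$, then $e_{i-\ell}+e_{i+\ell}$ is an integer in $(0,2)$, so $D_\ell=0$.

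Consider a run of ones next to a run of zeros that is at least as long. Let $e_i$ be the one adjacent to these zeros, and suppose $i\ne0$. Moving outwards from $i$, we have $D_\ell=0$ until the ones are exhausted. Then either $D_\ell=1$, or the left end has been reached and $i\le b-i$. So (3.5) allows us to change this one to a zero. Symmetrically, a run of zeros other than the single letter $e_b$ can give up a letter to a neighboring run that is at least as long.

Each move increases the sum of the squared run lengths, so the process stops. At that point every boundary between runs touches an end run of length one. The number of runs is even, so the word is $10\cdots0$ or $1\cdots10$. The first gives $S_i=\lceil ia/b\rceil$ for $i\ge1$, and the second corresponds to reversing $d$. $\square$

We shall need two growth estimates.

**Lemma 3.2.** *If $b\ge1$ and $a\ge4b$, then*
$$P_1(a,b)\ge3P_1(a-1,b-1),\qquad P_1(a,b)\ge\tfrac94P_1(a,b-1).$$

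*Proof.* For $b=1$ this follows from $P_1(a,1)=a+1$ and $P_1(\cdot,0)=1$. For $b\ge2$, take the schedule of Theorem 3.1 for $(a-1,b-1)$ or for $(a,b-1)$. All its $m_i$ are at least $4$. Remove three or four letters $V$, respectively, one at a time from blocks with $m_i\ge5$. This is possible because $a-4\ge4(b-1)$. Then append $JV^4$.

As a function of $d_i$, the determinant is a positive multiple of
$$2+d_i-\frac2{\langle d_{i-1},\dots,d_1\rangle}-\frac2{\langle d_{i+1},\dots,d_{b-1}\rangle},$$
with empty terms omitted. The denominators are at least $5$, so this expression is at least $28/5$ when $m_i\ge5$. Each removal therefore multiplies $K$ by at least $23/28$. The new block multiplies it by at least $6-2/5=28/5$. Finally, $\frac{28}5(\frac{23}{28})^3>3$ and $\frac{28}5(\frac{23}{28})^4>\frac94$. $\square$

## 4. Maximal order

From now on $\mathbb X$ is a real infinite-dimensional Banach space. Let $\mathcal H_p$ be the class of operators $F:\mathbb X\to\mathbb X$ whose derivative is Hölder continuous with exponent $p$. Let $\mathcal P$ be the class of continuous polynomial operators on $\mathbb X$ of degree at most three. In statements about $\mathcal P$ we take $p=1$.

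**Theorem 4.1.**

(i) *On $\mathcal H_p$, the maximal order of methods that follow a schedule $w$ is $r(w)$. The maximal order of methods that use at most $a$ values and $b$ derivatives is $P_p(a,b)$.*

(ii) *On $\mathcal P$, the first assertion holds if $w$ ends in $V$ and any two letters $J$ are separated by at least two letters $V$. The second holds if $a\ge4b$.*

(iii) *On $\mathcal P$, the maximal order with $a\ge1$ values and two derivatives is*
$$\max\big\{2a+2,\ \lfloor(a+3)^2/4\rfloor-2\big\}.$$

The orders in (i) and (ii) are attained by Theorem 2.1. To prove the bounds, we build an operator while the queries are being made.

### 4.1. Construction of the operator

Let $x_n$ be the point of the $n$-th query. We construct vectors $u_n$, functionals $t_n\in\mathbb X^*$, numbers $\delta_n>0$, and real functions $g_n$ of $t_1,\dots,t_{n-1}$. Write $g[\delta]$ for the value of such a function when $t_i=\delta_i$ for all $i$.

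Call $g$ *hidden at time $n$* if, for $i\le n$, we have $g(x_i)=0$ at each $V$-query and $g'(x_i)=0$ at each $J$-query. For the class $\mathcal P$, let $|g|$ be the sum of the absolute values of the coefficients of $g$. For $\mathcal H_p$, let $|g|$ be the sum of the sup norms of $g$ and $g'$ and the Hölder seminorm of $g'$.

Fix a small $\gamma\in(0,1)$. Put $\gamma_n=2^{-n}\gamma$ and $g_1=\delta_1=\gamma$.

When the $n$-th query is made, let $E$ be the span of $u_1,\dots,u_{n-1}$ and all points named so far, whether as queries or as approximations. By Riesz's lemma, $\bigcap_{i<n}\ker t_i$ contains infinitely many unit vectors at mutual distance at least $3/4$. Since $E$ is finite-dimensional, one of them is at distance at least $1/3$ from $E$. The Hahn–Banach theorem then gives $t_n$ and $u_n$ with
$$\|t_n\|=1,\quad t_n|_E=0,\quad t_n(u_n)=1,\quad\|u_n\|\le3,\quad t_i(u_n)=0\ \ (i<n).$$
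We answer the query using the operator $x\mapsto x-\sum_{i\le n}g_i(x)u_i$.

The rules below provide a function $g$ of $t_1,\dots,t_n$ that is hidden at time $n$ and satisfies $g[\delta]>0$ and $|g|\le C_0n^2$, with $C_0$ an absolute constant. We set
$$\delta_{n+1}=\gamma_n\min\{\delta_n,g[\delta]\},\qquad g_{n+1}=\delta_{n+1}\,g/g[\delta].\tag{4.1}$$
At certain times we shall choose $\delta_{n+1}$ smaller still. Define
$$F(x)=x-\sum_{n\ge1}g_n(x)u_n,\qquad x^*=\sum_{n\ge1}\delta_nu_n.\tag{4.2}$$

Since $\sum|g_n|=O(\gamma)$, the operator $F$ belongs to the class in question. We have $t_n(x^*)=g_n(x^*)=\delta_n$, so $F(x^*)=0$. This zero is simple for small $\gamma$. All the answers given are correct for $F$, because the later terms are hidden. Finally,
$$\|x-x^*\|\ge|t_n(x-x^*)|=\delta_n\tag{4.3}$$
for every point $x$ named before the $n$-th answer.

In the rules, $k$ and $l$ denote the times of the last $J$-query and the last $V$-query before time $n$. The first query is an artificial one at $0$ that counts as both types. It is treated by rule $V$ with $k=1$.

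**Rules for $\mathcal H_p$.** Put $\eta=\delta_k$. Fix a smooth compactly supported function $\varphi$ with $\varphi(t)=t$ on $[0,1]$.

- **$V$.** Take $g=\eta^\kappa\varphi(t_n/\eta)\varphi(t_k/\eta)$. The factor containing $t_n$ vanishes at all query points, and both factors vanish at the $J$-points. Thus $g$ is hidden, $|g|=O(1)$, and $g[\delta]=\delta_n\eta^p$.
- **$J$.** Choose an open interval in $(0,1)$ of length $1/(n+1)$ that contains none of the numbers $t_l(x_i)/\delta_l$, $i\le n$. Let $\chi$ be a rescaled smooth step that rises from $0$ to $1$ on this interval and is constant on either side. Take $g=\delta_l^\kappa\chi(t_l/\delta_l)$. Since $t_l$ vanishes at all $V$-points, $g$ is hidden. Also $|g|=O(n^2)$ and $g[\delta]=\delta_l^\kappa$.

For polynomials the rule $J$ is not available, since a derivative taken at a midpoint can do better. The next lemma shows that such a gain has a price: the derivative at the solution remains poorly known.

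**Lemma 4.2.** *Suppose that query $n$ has type $J$, that $l=n-1$, and that $\delta_l\le\delta_k^2$. Then one of the following holds.*

(a) *There is a polynomial $h$ of degree at most two that vanishes at all $J$-points up to time $n$, with $h[\delta]=\delta_l$ and $|h|\le11$.*

(b) *There is a polynomial $g$ of degree at most three that is hidden at time $n$, with $g[\delta]=\delta_l^2$ and $|g|\le45$.*

*Proof.* Put $\xi=t_k/\delta_k$, $\zeta=t_l/\delta_l$ and $\sigma=\xi(x_n)$. Both $\xi$ and $\zeta$ vanish at the earlier $J$-points, and $\zeta$ vanishes at all $V$-points.

If $|\sigma-1|\ge1/5$, then (a) holds with $h=\delta_l\,\xi(\xi-\sigma)/(1-\sigma)$.

Otherwise put $\theta=\zeta(x_n)/\sigma$. If $|\theta-1|\ge1/5$, then (a) holds with $h=\delta_l(\zeta-\theta\xi)/(1-\theta)$.

In the remaining case, let
$$g=\delta_l^2\,\zeta\,\big(4\theta\xi-2\theta\xi^2/\sigma-\zeta\big).$$
This vanishes when $\zeta=0$. Its gradient vanishes at $(\xi,\zeta)=(0,0)$ and at $(\sigma,\sigma\theta)$, so $g$ is hidden. Since $\delta_l\le\delta_k^2$, we have $|g|\le9$. Moreover,
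$$g[\delta]=\delta_l^2\big(2\theta(2-1/\sigma)-1\big)\ge\delta_l^2/5.$$
Rescaling gives (b). $\square$

**Rules for $\mathcal P$.** We maintain a polynomial $h$ of degree at most two, with $|h|\le11$, that vanishes at all $J$-points. Put $\eta=h[\delta]$. Initially $h=t_1$. The product $t_nh$ is always hidden at time $n$.

- **$V$.** Keep $h$ and take $g=t_nh$.
- **$M$.** At a $J$-query in case (a), replace $h$ by the polynomial of Lemma 4.2 and take $g=t_nh$.
- **$N$.** At a $J$-query in case (b), take $g$ from Lemma 4.2 and put $h=t_n$.
- **$C$.** At a $J$-query to which Lemma 4.2 does not apply, put $h=t_n$ and $g=t_n^2$.

Lemma 4.2 applies to every $J$-query immediately preceded by $VV$. To see this, it suffices to show that $\delta_{k+2}\le\delta_k^2$. We have $\delta_{k+2}\le\gamma_{k+1}\delta_{k+1}\eta$, which is enough if $\eta=\delta_k$. Otherwise rule $M$ was used at time $k$, and so
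$$\delta_{k+2}\le\gamma_{k+1}\delta_k\delta_{k-1}^2.$$
Rule $V$ at time $k-1$ gave $\delta_k\ge\gamma_{k-1}\delta_{k-1}^2$, and the claim follows.

### 4.2. The exponents

Define the maps
$$N(s,r,j)=(s,2s,r),\quad M(s,r,j)=(s,s+r,s),\quad C(s,r,j)=(s,2r,r).$$
Thus $N$ is the map $J$ for $p=1$. Each rule acts on the triple
$$T=\big(\log(1/\delta_l),\ \log(1/\delta_n),\ \log(1/\eta)\big)\tag{4.4}$$
by the map of the same name, with two changes that come from (4.1). The new middle entry is replaced by its maximum with the old one, and then $\log(1/\gamma_n)$ is added.

With the maximum included, the maps remain monotone, positively homogeneous and Lipschitz. The maximum has no effect on triples generated from $(1/\kappa,1,0)$. Indeed, these satisfy $s,j\le r$, and $N$ is applied only at the start or just after $V$, where $r\le2s$.

A *labelling* of a schedule replaces the first $J$ by $N$, each later $J$ immediately preceded by $VV$ by $N$ or $M$, and every other $J$ by $C$. Since $C$ dominates $N$ and $M$, labellings bound all the choices made by the rules. We define $r$ on labelled schedules as before.

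**Lemma 4.3.** *Let $\hat w$ be a labelling of $w$ with $n_C$ letters $C$. One can delete $\nu_1$ letters $J$ and $\nu_2$ pairs $VJ$ from $w$ to obtain a schedule $w'$ with*
$$r(\hat w)\le(9/4)^{\nu_1}3^{\nu_2}\,r(w'),\qquad n_C\le\nu_1+\nu_2\le n_C+1.$$
*If $n_C=0$ and $w$ ends in $V$, one can take $w'=w$.*

*Proof.* First delete all derivative letters at the end of the word. Each at most doubles $r$, and at most one of them differs from $C$.

Now consider the last $C$. It is followed by a block $V^m$, where either $m\ge2$, or $m=1$ and the word ends. In the latter case only the middle entry matters. The letter $C$ is preceded by $Z$ or by $ZV$, with $Z\in\{N,M,C\}$. Delete $C$ or $VC$, respectively, and change $Z$ to $N$ if $Z=M$.

Let $(s,r,j)$ be the triple before $Z$, and let $r_1$ be the middle entry before the deleted $C$. The old triple after $V^m$ is
$$\big((m+1)r_1,\ (m+2)r_1,\ r_1\big).$$
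If $Z=C$, then $r_1$ is $2r$ or $3r$, and the old triple is $2$ or $3$ times the new one. Otherwise $s\le r\le2s$, and the new triple is
$$\big(2s+(m-1)r,\ 2s+mr,\ r\big).$$
Here $r_1\le s+r$ if $C$ was deleted, and $r_1=2s+r$ if $VC$ was deleted. For all $i\ge1$,
$$(i+2)(s+r)\le\tfrac94(2s+ir),\qquad(i+2)(2s+r)\le3(2s+ir).$$
So the deletion loses a factor of at most $9/4$ or $3$. Repeat until no $C$ remains.

Finally,
$$(\text{triple after }NV^m)-(\text{triple after }MV^m)=(r-s)\,(m-2,\ m-1,\ 1).\tag{4.5}$$
Thus every $M$ can be changed to $N$ without decreasing the final middle entry. $\square$

### 4.3. Proof of Theorem 4.1

Fix a method. We run it infinitely often within one construction, and insert two artificial $V$-queries before each run. To begin a run at time $n$, reduce $\delta_n$ to $e^{-\tau}$, where $\tau$ is large, and rescale $g_n$ accordingly. Give the method the starting point $x_0=\sum_{i<n}\delta_iu_i$. Then
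$$0<\|x_0-x^*\|\le6e^{-\tau},\qquad T\le\tau\,(1/\kappa,1,0)+O(1).$$
Here and below, $O(1)$ may depend on the earlier runs but not on $\tau$.

For $\mathcal P$, the first $J$-query of each run is treated as follows.

- If it is the first query of the run, Lemma 4.2 applies. Take $g$ from rule $M$ or $N$, but put $h=t_n$ in either case. The middle entry of $T$ remains $\tau+O(1)$.
- Otherwise use rule $C$. On the triple $(1,1,0)$ this agrees with $N$.

In both cases the outcome is bounded as for the label $N$. Also $\eta=\delta_k$ afterwards, so the argument that Lemma 4.2 applies after $VV$ remains valid.

Let $w$ be the schedule followed in the run, labelled in the case of $\mathcal P$. Its length is bounded. By Section 4.2, the final middle entry of $T$ is at most $\tau r(w)+O(1)$. In the $\nu$-th run, choose $\tau\ge\nu$ so large that the $O(1)$ term is at most $\tau/\nu$. Then (4.3) gives
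$$\|\Phi_F(x_0)-x^*\|\ge e^{-\tau(r(w)+1/\nu)}.$$
Hence the order on the single operator (4.2) is at most the largest possible $r(w)$. This proves (i).

The first assertion of (ii) follows from Lemma 4.3. If $a\ge4b$, then Lemma 4.3 and repeated use of Lemma 3.2 give
$$r(\hat w)\le(9/4)^{\nu_1}3^{\nu_2}P_1(a-\nu_2,\,b-\nu_1-\nu_2)\le P_1(a,b).$$
This proves the second assertion.

For (iii), note that $P_1(a,2)=\lfloor(a+3)^2/4\rfloor-2$. A run with at most one derivative has exponent at most $a+1$. Otherwise let $r$ be the middle entry before the second derivative.

- If $r=1$, the final exponent is at most $a+2$.
- If $r=2$, a value has already been used, so the final exponent is at most $4+2(a-1)$.
- If $r\ge3$, the second derivative follows $VV$ or a prefix $V^iJV$ with $i\ge1$. In the latter case rule $C$ gave $\delta_{k+1}\le\delta_k^2$. So Lemma 4.2 applies in both cases. If a value follows, (4.5) bounds the exponent by $P_1(a,2)$. If none follows, it is at most $2r\le2a+2$.

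The order $2a+2$ is attained by known extensions of Jarratt's method [8, 11]. Put $v=F'(x)^{-1}F(x)$, $y=x-\frac23v$ and $A=\frac12(3F'(y)-F'(x))$. Taylor expansion shows that $x-\frac12v-\frac12A^{-1}F(x)$ has order four and that $A=F'(x^*)+O(\|x-x^*\|^2)$. Each further step $z\leftarrow z-A^{-1}F(z)$ therefore adds two to the order. $\square$

**Remark 4.4.** (a) Parts (ii) and (iii) also hold for analytic and for $C^\infty$ operators, because these classes contain $\mathcal P$ and the attaining methods apply to them.

(b) Some restriction on $a/b$ is necessary in (ii). For $(a,b)=(3,2)$ the maximal order is $8$ on $\mathcal P$ and $7$ on $\mathcal H_1$. We do not claim that the constant $4$ is the best one, and we do not determine the maximal order on $\mathcal P$ for $b\ge3$ and $a<4b$.

(c) The barriers are not asserted in a fixed finite dimension. They fail on the real line [10].

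## 5. Optimal efficiency

Let a value cost $1$ and a derivative cost $c>0$. All other operations are free. For $\mu\ge1$, put $m_i(\mu)=\lceil i\mu\rceil-\lceil(i-1)\mu\rceil$ and
$$\Lambda(\mu)=\lim_{b\to\infty}\frac1b\log K\big(m_1(\mu),\dots,m_b(\mu)\big).\tag{5.1}$$

We use the following standard fact ([13, Chapter 7]; see also [6]). Suppose that $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ is invariant under adding $\mathbf 1=(1,\dots,1)$ and is *supermodular*, that is, $f(S\vee S')+f(S\wedge S')\ge f(S)+f(S')$. Then
$$S\longmapsto\int_0^1f(\lceil S-\theta\mathbf 1\rceil)\,d\theta\tag{5.2}$$
is concave on the convex hull of the set where $f$ is finite.

**Lemma 5.1.** *The limit (5.1) exists. The function $\Lambda$ is continuous and strictly concave on $[1,\infty)$, and it has a corner at every rational $\mu>1$.*

*Proof.* Fix an integer $H\ge2$. On the set of $S=(S_0,\dots,S_b)$ with $m_i=S_i-S_{i-1}\in[1,H]$, put $f(S)=\log K(m_1,\dots,m_b)$. Let $f_b(\mu)$ be the integral (5.2) at $S_i=i\mu$.

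*Existence.* Cut the word in (5.1) into blocks of length $n$, in each of the $n$ possible phases, and average using (3.2). The block that starts after position $i$ is obtained by rounding with $\theta\equiv-i\mu\pmod1$. For irrational $\mu$ these phases are equidistributed. For rational $\mu$ with denominator $v$, they visit equally often the intervals $[k/v,(k+1)/v)$, on which the block is constant. So the upper and lower limits in (5.1) lie within $(\log\kappa)/n$ of $f_n(\mu)/n$. Hence the limit exists, the continuous functions $f_n/n$ converge to it uniformly, and $\Lambda$ is continuous.

*Supermodularity.* Let $G$ be the inverse of the matrix that defines $K$, and put $\omega=\sqrt{p\kappa}$. Then $\partial^2f/\partial m_i\partial m_k=-p^2G_{ik}^2$. For $i\le k$ we have $G_{ik}=\alpha_i\beta_k$, where
$$\alpha_i=\omega^{-i}K(m_1,\dots,m_{i-1}),\qquad\beta_k=\omega^kK(m_{k+1},\dots,m_b)/K(m_1,\dots,m_b).$$
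Put $\alpha_0=\beta_{b+1}=0$. Since $\kappa^2/\omega^2\ge2$, (3.1) gives $\alpha_{i+1}^2\ge2\alpha_i^2$ and $\beta_k^2\ge2\beta_{k+1}^2$. Thus, for $0\le i<k\le b$,
$$
\frac{\partial^2f}{\partial S_i\partial S_k}=p^2(\alpha_{i+1}^2-\alpha_i^2)(\beta_k^2-\beta_{k+1}^2)\ge\frac{p^2}4G_{i+1,k}^2\ge\frac{p^2\omega^{2(k-i-1)}}{4(\kappa+pH)^{2(k-i)}}.
$$
The last inequality uses (3.2).

Given an integer $v\ge1$, there is therefore an $\epsilon>0$, independent of $b$, such that
$$f(S)+\epsilon\sum_{i=0}^{b-v}(S_{i+v}-S_i)^2$$
has nonnegative mixed partial derivatives. Its domain is a convex sublattice. Integrating over the parallelogram with vertices $S\wedge S',S,S',S\vee S'$ shows that it is supermodular.

*Corners.* Apply (5.2) along $S_i=i\mu$, divide by $b$, and let $b\to\infty$. We find that $\Lambda(\mu)+\epsilon Q(v\mu)$ is concave on $[1,H]$, where $Q$ interpolates $t^2$ linearly between the integers. Since $Q$ is convex with a corner at each integer, $\Lambda$ is concave with a corner at each point of $v^{-1}\mathbb Z\cap(1,H)$. These corners are dense as $v$ and $H$ vary, so the concavity is strict. $\square$

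By (3.1) and Theorem 3.1, we have $\Lambda(1)=\log\kappa$ and
$$\log(1+p\lfloor\mu\rfloor)\le\Lambda(\mu)\le\min\{\log(\kappa+p\lceil\mu\rceil),\ \mu\log\kappa\}.\tag{5.3}$$
Here we used that lowering $m_1$ by one changes $K$ by a factor in $[1/\kappa,1]$. Hence the maximum
$$E(c)=\max_{\mu\ge1}\frac{\Lambda(\mu)}{\mu+c}$$
exists. By strict concavity it is attained at a single point $\mu(c)$.

A *method with memory* makes an infinite sequence of queries and names an approximation after each one, using all the earlier answers. Let $e_n$ be its error and $c_n$ its total cost after $n$ queries. The next theorem says that the optimal efficiency index is $e^{E(c)}$.

**Theorem 5.2.** *Let $c>0$.*

(i) *Under the hypotheses of Theorem 2.1, the method (2.3) with the infinite schedule $JV^{m_1}JV^{m_2}\cdots$, where $m_i=m_i(\mu(c))$, satisfies*
$$e_n\le\exp\big(-e^{(E(c)-o(1))c_n}\big).$$

(ii) *For every method with memory there is an $F\in\mathcal H_p$, with a simple zero $x^*$, such that the run from $x_0=0$ satisfies*
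$$e_n\ge\exp\big(-e^{(E(c)+o(1))c_n}\big).\tag{5.4}$$
*Both $\|x^*\|$ and the $C^{1,p}$ norm of $F-I$ can be made arbitrarily small. If $p=1$ and $c\ge5$, one can instead take $F\in\mathcal P$, with the homogeneous parts of $F-I$ arbitrarily small.*

(iii) *The function $\mu(c)$ is continuous and nondecreasing. It takes every value greater than $1$, and it takes every rational such value on a nondegenerate interval.*

(iv) *Suppose that $\mu(c)$ is irrational, as it is for uncountably many $c\ge5$. If a method follows a fixed, eventually periodic schedule, then $E(c)$ in (5.4) can be replaced by a smaller constant, in both cases of (ii).*

*Proof.* (i) After $b$ blocks, the cost is $b(\mu(c)+c)+O(1)$ and $\log r(w)=b\Lambda(\mu(c))+o(b)$. The blocks have bounded length, so (2.5) gives the claim.

(ii) Extend $\Lambda$ by $\Lambda(\mu)=\mu\log\kappa$ on $[0,1]$. For $a\ge b$, apply (3.2) to the powers of the word (1.3). Together with Theorem 3.1 this gives, for all $a$ and all $b\ge1$,
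$$\log P_p(a,b)\le b\Lambda(a/b)+\log\kappa\le E(c)(a+cb)+\log\kappa.\tag{5.5}$$

Carry out the construction of Section 4.1 along the single infinite run, with $\gamma$ as small as required. Let $w_n$ be the word $JV$, which accounts for the artificial first query, followed by the first $n$ query types. In the polynomial case, label it.

Suppose that at some stage $T$ is at most $\Theta$ times the triple of the schedule. After the next step the same holds with $\Theta+\log(1/\gamma_i)$, where $i$ is the time of that step, because the middle entry of the schedule's triple is at least $1$. Summing these increments and using (4.3), we get
$$\log(1/e_n)\le O(n^2)\,r(w_n).$$
For $\mathcal H_p$, (5.5) now gives (5.4).

For $\mathcal P$, we have $\Lambda(4)=\log(3+\sqrt7)>1.73$, so $E(c)>1.73/(4+c)$. If $c\ge5$, it follows that
$$cE(c)>\log\tfrac94,\qquad(c+1)E(c)>\log3.\tag{5.6}$$
Thus each deletion in Lemma 4.3 loses less in $\log r$ than $E(c)$ times the cost that it saves. Applying (5.5) to $w'$ proves (5.4).

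(iii) The point $\mu(c)$ maximizes $\Lambda(\mu)-E(c)\mu$, and $E(c)$ decreases with $c$. So $\mu(c)$ is nondecreasing.

Let $\mu>1$, and let $\sigma$ be the slope of a supporting line of $\Lambda$ at $\mu$. By (5.3) and strict concavity, $0<\sigma<\log\kappa$. Hence $\Lambda(\mu)-\sigma\mu\ge\Lambda(1)-\sigma>0$, and the number $c=\Lambda(\mu)/\sigma-\mu$ is positive. The supporting line is $t\mapsto\sigma(t+c)$, so $\mu(c)=\mu$.

At a rational $\mu$, the slopes $\sigma$ fill a nondegenerate interval by Lemma 5.1, and so do the corresponding prices. Finally, a monotone function whose range is an interval is continuous.

(iv) Along an eventually periodic schedule, the ratio $a/b$ tends to a rational number or to infinity. In either case $\Lambda(a/b)/(a/b+c)$ has a limit smaller than $E(c)$. The first inequality in (5.5) then settles the case of $\mathcal H_p$.

For $\mathcal P$, the number of letters $C$ either stays bounded or grows linearly. If it stays bounded, Lemma 4.3 reduces the claim to the case just treated. If it grows linearly, the strict inequalities (5.6) give a loss proportional to $c_n$. $\square$

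## 6. Numerical examples and applications

**Example 6.1.** Method (1.2), as displayed, uses two values and two derivatives. On a real infinite-dimensional space its order is therefore at most $4$ on $\mathcal H_1$ and at most $6$ on $\mathcal P$, whatever $\phi$, $\alpha$ and $\beta$ may be. With two derivatives, order eight requires three values on $\mathcal P$ and four values on $\mathcal H_1$. With four values, (2.3) already has order ten.

**Example 6.2.** For $p=1$, the table compares the maximal order with the order $\prod(m_i+1)$ of the best composition of frozen Newton methods. All entries satisfy $a\ge4b$, so the last row is also the maximum for analytic operators.

| $(a,b)$ | $(4,1)$ | $(8,2)$ | $(12,3)$ | $(14,3)$ | $(16,4)$ | $(18,4)$ |
|---|---|---|---|---|---|---|
| Frozen Newton | 5 | 25 | 125 | 180 | 625 | 900 |
| $P_1(a,b)$ | 5 | 28 | 158 | 228 | 892 | 1288 |

**Example 6.3.** Let $p=1$ and $c=6.1$. A constant block length $m$ in (2.3) multiplies the exponent asymptotically by $\frac12\big(m+2+\sqrt{(m+2)^2-8}\big)$ per block. The best constant choice is $m=5$, with logarithmic efficiency about $0.17138$. Alternating blocks of lengths $4$ and $5$ gives the factor $19+\sqrt{357}$ per pair, and the larger efficiency $0.17145$. The best frozen Newton method gives about $0.16142$.

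**Example 6.4.** Consider the Hammerstein operator of [1] on $C[0,1]$, written as
$$F(x)(s)=x(s)-\int_0^1G(s,t)\Big(|x(t)|^{3/2}+\frac{x(t)^2}2\Big)dt,\qquad G(s,t)=\min\{s,t\}-st.$$
Here $x^*=0$ and $F'(0)=I$. On the unit ball, $\|F'(x)-I\|\le\frac5{16}\|x\|^{1/2}$. So Theorem 2.1 applies with $p=1/2$, $L=1/3$ and $R=1$, for every schedule. Two values per derivative guarantee the R-order $(5+\sqrt{13})/4\approx2.15$. The corresponding estimate for the frozen Newton method is $2$.
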